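\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sI}{\mathcal{I}}
\newcommand{\GOE}{\mathsf{GOE}}
\newcommand{\SK}{\mathsf{SK}}
\newcommand{\BPC}{\mathsf{BPC}}
\newcommand{\Ps}{\mathsf{P}_*}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\bW}{\bm W}
\newcommand{\bK}{\bm K}
\newcommand{\bS}{\bm\Sigma}
\newcommand{\bI}{\bm I}
\newcommand{\bP}{\bm P}
\newcommand{\bU}{\bm U}
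\newcommand{\bPi}{\bm\Pi}
\newcommand{\bd}{\bm d}
\newcommand{\be}{\bm e}
\newcommand{\bg}{\bm g}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bz}{\bm z}
\newcommand{\bZ}{\bm Z}
\newcommand{\mm}{\bm m}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}

\title{Hardness of Certifying the Sherrington--Kirkpatrick Optimum\\ from Bipartite Planted Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $\bW$ drawn from the Gaussian orthogonal ensemble (GOE), the maximum of $\bx^\top\bW\bx/n$ over $\bx\in\{\pm1\}^n$ converges to the Parisi value $2\Ps\approx1.5264$, and a solution within any fixed $\varepsilon$ of this value can be found in time $O(n^2)$. Bandeira, Kunisky, and Wein showed that a matching upper bound cannot be certified efficiently, provided that the low-degree heuristic is correct for the negatively-spiked Wishart model. We derive a gap between optimization and certification from a standard average-case assumption instead. Under the bipartite planted clique conjecture, for every $C$ there is an $\varepsilon>0$ such that no algorithm running in time $O(n^C)$ certifies the bound $2\Ps+\varepsilon$, even on one percent of instances. The gap $\varepsilon$ is an absolute constant if sparse PCA with a \emph{positive} spike is hard at spike strength of order $\gamma^{1/3}$, where $\gamma$ is the aspect ratio and $\gamma^{1/2}$ is the spectral threshold. We do not recover the value $2$ of the earlier result.

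The reduction builds a GOE matrix around a near-optimal partial solution, so that the input samples span directions in which this solution can move almost for free. A hidden sparse vector then lets a few spins jump by a constant amount, which we show raises the optimum above the Parisi value.
\end{abstract}

\section{Introduction}

Evidence that a random problem is computationally hard usually takes one of two forms. One may show that a particular class of algorithms fails, such as low-degree polynomials or sum-of-squares relaxations. Or one may give a reduction from a well-studied problem such as planted clique, which applies to all algorithms at once. Reductions have explained many gaps in sparse estimation \cite{BR13,BB20}. They are harder to find when the gap is only a constant factor in the value of a dense optimization problem.

In this paper we give such a reduction for the Sherrington--Kirkpatrick (SK) problem,
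\[
\SK(\bW):=\max_{\bx\in\{\pm1\}^n}\frac1n\bx^\top\bW\bx,\qquad \bW\sim\GOE(n).
\]

\paragraph{Optimization and certification.}
By the Parisi formula, $\SK(\bW)\to2\Ps\approx1.5264$ in probability \cite{AC17}. Building on an idea of Subag \cite{Sub21}, Montanari \cite{Mon19} and El Alaoui, Montanari, and Sellke \cite{EMS21} showed how to find a solution of value $2\Ps-\varepsilon$ in time $C(\varepsilon)n^2$. They assumed that the Parisi measure has no gaps in its support, which has since been proved \cite{Lop26,Che26,Ope26}.

A \emph{certifier} must instead output an upper bound on $\SK(\bW)$ that is valid for every input. The largest eigenvalue gives the bound $2+o(1)$. The main theorem of Bandeira, Kunisky, and Wein \cite{BKW20} is that no polynomial-time certifier achieves $2-\varepsilon$, conditional on the conjecture that low-degree polynomials correctly predict the complexity of the spiked Wishart model. They use this conjecture at an extreme point: there are almost $n$ samples in $\RR^n$, and a negative spike removes almost all of their variance in a hidden direction.

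\paragraph{Our contributions.}
We show that a gap between optimization and certification follows from the bipartite planted clique conjecture, with no appeal to low-degree polynomials or negative spikes. The formal version of the following is Theorem~\ref{thm:bpc}.

\begin{theorem}[Informal]\label{thm:informal}
Assume the bipartite planted clique conjecture. For every $C$ and every $p>0$ there is an $\varepsilon>0$ such that no algorithm running in time $O(n^C)$ certifies $\SK(\bW)\le2\Ps+\varepsilon$ with probability at least $p$. In particular, no polynomial-time algorithm certifies $2\Ps+o(1)$.
\end{theorem}

Thus quadratic time suffices to optimize to any fixed accuracy, while no fixed polynomial suffices to certify to any fixed accuracy. The same reduction applies to sparse PCA with $n/\gamma$ samples and a positive spike of strength $\beta$. This problem is believed to be hard whenever $\beta<\gamma^{1/2}$. We show that hardness at the much smaller strength $\beta=C_0\gamma^{1/3}$, for a single large $\gamma$, already gives a constant gap against all polynomial-time certifiers (Corollary~\ref{cor:wishart}).

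The improvement over \cite{BKW20} is in the hypothesis, and in allowing a small success probability. The gap we obtain is smaller than theirs, so our result does not subsume their theorem. Whether hardness up to the value $2$ follows from a planted clique assumption remains open.

\paragraph{Related work.}
After \cite{BKW20}, the sum-of-squares hierarchy was shown not to improve on the value $2$ at degree four \cite{KB21,MRX20} and then at degree $n^{\Omega(1)}$ \cite{GJJPR20}. These bounds are unconditional but concern one family of algorithms. The spectral planting of \cite{BKW20} was extended to other constraint sets in \cite{BBKMW21}, again using negative spikes and low-degree evidence. Meanwhile, general forms of the low-degree conjecture have been refuted \cite{BHJK25,Mao26}. The counterexamples do not concern the Wishart model, but they are a reason to seek evidence of another kind.

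Reductions from planted clique to sparse PCA begin with Berthet and Rigollet \cite{BR13}. Brennan and Bresler \cite{BB20} reduce the bipartite problem to sparse PCA with a negative spike, but only with many more samples than dimensions and a weak spike, which is far from the regime needed in \cite{BKW20}. To our knowledge, no hardness of SK certification was previously known under an assumption of planted clique type.

\paragraph{Overview of techniques.}
We first describe the argument heuristically. Stop the optimization algorithm halfway, at a point $\mm\in[-1,1]^n$. If we move from $\mm$ by a small vector $\bZ$ and then complete the solution, the value lost is, to second order, $\bZ^\top(\bm D-\bW)\bZ/n$ for an explicit diagonal matrix $\bm D$. The SK model is marginally stable: the spectrum of $\bm D-\bW$ reaches zero, with a square-root edge. So there is a subspace of dimension $\delta n$ on which the loss per unit of squared length is $O(\delta^{2/3})$. Given $\delta n$ samples in $\RR^n$, we construct $\bW$ so that the samples, rescaled coordinatewise, play the role of this subspace. This is a local version of the spectral planting of \cite{BKW20}.

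A biclique whose sides are $\lambda$ times the square roots of the two part sizes yields a vector in the span of the samples with a fraction $\lambda^2\delta^{1/2}$ of its squared length on a sparse spike. Moving along this vector makes a few coordinates jump by a constant, all in the same direction. Such jumps feel the \emph{third} derivative of the value of completing the solution, and we can arrange for its sign to be favorable. The gain is of order $\lambda^2\delta^{1/2}$ and the loss is of order $\delta^{2/3}$. However small $\lambda$ is, the gain wins for small $\delta$.

Several tools are borrowed. The relation between martingales and energy comes from \cite{Mon19,EMS21}. Sampling $\bW$ by adaptive queries is the conditioning technique of Bolthausen \cite{Bol14}; versions with exactly Gaussian responses appear in \cite{Ree25,HCKO26}. To complete the solution in the planted model we use the uniform concentration argument of Subag \cite{Sub18} and Chen, Panchenko, and Subag \cite{CPS21}. Our preprocessing of the graph is a variant of the Bernoulli rotations of \cite{BB20}.

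\section{Background}

\subsection{Probability and Computation}

For $\bx,\by\in\RR^n$ write $\la\bx,\by\ra_n=\bx^\top\by/n$ and $\|\bx\|_n^2=\la\bx,\bx\ra_n$. For a matrix, $\|\bK\|$ is the operator norm and $\tau(\bK)=\Tr(\bK)/n$. The map $\clip$ sends a real number to the nearest point of $[-1,1]$, and acts on vectors entrywise. An event holds \emph{with high probability} if its probability tends to $1$ as $n\to\infty$ with all other parameters fixed.

The matrix $\bW\sim\GOE(n)$ is symmetric, with independent entries $W_{ij}\sim\sN(0,1/n)$ for $i<j$ and $W_{ii}\sim\sN(0,2/n)$. By Gaussian concentration, $\Pr\{\|\bW\|>6\}\le2e^{-4n}$, and if $\Psi$ is $\ell$-Lipschitz in the Frobenius norm then
\begin{equation}\label{eq:conc}
\Pr\{\Psi(\bW)\le\operatorname{median}(\Psi)-t\}\le\exp(-nt^2/4\ell^2).
\end{equation}

\begin{definition}
A \emph{certifier} is a randomized algorithm $f$ such that $f(\bW)\ge\SK(\bW)$ almost surely for every symmetric $\bW$. It \emph{certifies $b$ with probability $p$} if $\liminf_n\Pr\{f(\bW)\le b\}\ge p$ for $\bW\sim\GOE(n)$.
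\end{definition}

As in \cite{BKW20}, algorithms may sample Gaussians and perform real arithmetic and linear algebra exactly.

\subsection{Detection Problems}

An algorithm achieves \emph{strong detection} between a null and a planted model if it identifies the model with high probability under each.

\begin{definition}
In the problem $\BPC(n,N,k,k')$ we observe a matrix in $\{\pm1\}^{n\times N}$. In the null model it is uniformly random. In the planted model we also choose uniformly random sets of $k$ rows and $k'$ columns, and set all entries in their intersection to $1$.
\end{definition}

\begin{conjecture}[Bipartite planted clique; see {\cite[Conjecture 2.3]{BB20}}]\label{conj:bpc}
For any sequences $N,k,k'$ with $\sqrt n\le N\le n$, $k=o(\sqrt n)$, and $k'=o(\sqrt N)$, no randomized polynomial-time algorithm achieves strong detection in $\BPC(n,N,k,k')$.
\end{conjecture}

\begin{definition}
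In the problem $\mathsf{Wishart}(\gamma,\beta,\rho)$ we observe $N=\lceil n/\gamma\rceil$ vectors in $\RR^n$. In the null model they are i.i.d.\ $\sN(\bm0,\bI)$. In the planted model we draw $\bm\omega$ with i.i.d.\ $\mathrm{Bernoulli}(\rho)$ entries, set $\bx=(\bm\omega-\rho\bm1)/\sqrt{n\rho(1-\rho)}$, and draw the vectors i.i.d.\ from $\sN(\bm0,\bI+\beta\bx\bx^\top)$.
\end{definition}

\subsection{The Parisi Diffusion}

Let $\zeta:[0,1)\to[0,\infty)$ be the minimizer of the zero-temperature Parisi functional. It is nondecreasing and integrable. Let $\Phi$ and $X$ solve
\[
\Phi_t+\tfrac12\left(\Phi_{xx}+\zeta(t)\Phi_x^2\right)=0,\quad\Phi(1,x)=|x|,\qquad
dX_t=\zeta(t)\Phi_x(t,X_t)\,dt+dB_t,\quad X_0=0,
\]
where $B$ is a standard Brownian motion. Put $M_t=\Phi_x(t,X_t)$ and $A_t=\Phi_{xx}(t,X_t)$. We use the following known facts.

\begin{proposition}\label{prop:parisi}
\begin{enumerate}
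\item $\Ps=\Phi(0,0)-\frac12\int_0^1t\zeta(t)\,dt$, and $\Phi(t,\cdot)\to|\cdot|$ uniformly as $t\to1$.
\item For $t<1$, the function $\Phi(t,\cdot)$ is even and smooth, $\Phi_{xx}>0$, and $\Phi_x(t,\cdot)$ is a bijection from $\RR$ to $(-1,1)$. For $T<1$, each $x$-derivative of $\Phi$ of positive order is bounded and continuous on $[0,T]\times\RR$.
\item The function $\zeta$ is continuous, and $\EE M_t^2=t$ for every $t\in[0,1)$.
\end{enumerate}
\end{proposition}

Parts 1 and 2 are standard; see \cite{AC17} and \cite[Lemmas 3.1 and 3.3]{Che26}. Part 3 is \cite[Theorem 1.3 and Proposition 3.2]{Che26}; see also \cite{Ope26}. It expresses the absence of an overlap gap, which was the hypothesis of \cite{EMS21}.

It\^o's formula gives $dM_t=A_t\,dB_t$ and $dA_t=-\zeta(t)A_t^2\,dt+\Phi_{xxx}(t,X_t)\,dB_t$. Hence
\begin{equation}\label{eq:chi}
\EE A_t^2=1,\qquad\chi(t):=\EE A_t\in(0,1],\qquad\chi'(t)=-\zeta(t).
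\end{equation}
We will work at time $1/2$. Let $\mu$ be the law of $M_{1/2}$, which has a positive density on $(-1,1)$. We write $\mu(F)=\int F\,d\mu$. Define the smooth positive function $a$ on $(-1,1)$ by $A_{1/2}=a(M_{1/2})$. Set $\bar a=\sup a<\infty$ and $\chi_0=\chi(1/2)$, so that $\mu(a)=\chi_0$ and $\mu(a^2)=1$.

\section{Main Results}

\subsection{Planting Above the Parisi Value}

Our reduction accepts Gaussian samples with a weak sparse spike. We allow a small non-Gaussian error so as to handle graphs without losing a logarithmic factor. Let $\QQ$ be the law of $N$ i.i.d.\ samples from $\sN(\bm0,\bI_n)$.

\begin{definition}\label{def:spiked}
Random vectors $\by_1,\dots,\by_N\in\RR^n$ are \emph{$(r,\rho)$-spiked} if there are hidden data such that, with high probability over these data, the conditional law $\PP$ of the vectors has the form
\[
\by_j=w_j\bu+\bg_j+\bd_j
\]
with $\bm w$ and $\bu$ deterministic and with the following properties.
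\begin{enumerate}
\item $\sum_jw_j^2=1$ and $\max_j|w_j|=o(1)$. Also $\bu=(r+o(1))(\bm\omega-\rho\bm1)/\sqrt\rho$, where the empirical distribution of the entries of $\bm\omega$ converges, together with its second moment, to $\mathrm{Bernoulli}(\rho)$ or to $\mathrm{Poisson}(\rho)$.
\item The pairs $(\bg_j,\bd_j)$ are independent over $j$, with $\bg_j\sim\sN(\bm0,\bI)$ and $\EE\bd_j=\bm0$. Moreover $\sum_j\EE\|\bd_j\|_n^2\le30r^2$ and $\sum_j\EE\|\bd_j\|_n^4=o(1)$.
\item $\PP(\mathcal E)\le e^n\,\QQ(\mathcal E)+o(1)$, uniformly over events $\mathcal E$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:reduction}
There are absolute constants $r_0\in(0,1/10)$ and $\kappa_0>0$ such that for every integer $\gamma\ge1$ there is a $\rho_0(\gamma)>0$ with the following property. Suppose
\[
\gamma^{-1/3}/r_0\le r\le r_0\qquad\text{and}\qquad0<\rho\le\rho_0(\gamma).
\]
Then there is a randomized algorithm, running in time $O(n^4)$, that maps $N\le2n/\gamma$ vectors in $\RR^n$ to a symmetric matrix $\bW$ such that:
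\begin{enumerate}
\item if the vectors have law $\QQ$, then $\bW\sim\GOE(n)$ exactly;
\item if the vectors are $(r,\rho)$-spiked, then $\SK(\bW)\ge2\Ps+\kappa_0\rho$ with high probability.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:reduction} in Section~\ref{sec:reduction}. It involves no complexity assumption.

\subsection{Hardness of Certification}

We first convert a biclique into spiked samples.

\begin{lemma}\label{lem:graph}
Fix $\rho\in(0,1)$. There is a randomized $O(n^3)$-time map on matrices in $\{\pm1\}^{n\times N}$, $N\le n$, that sends the uniform distribution to $\QQ$. If a $k\times k'$ block of ones is planted, where $k,k'=\Theta(\sqrt n)$, the value $k$ is known, and $2kk'/(9\pi n)\to r^2\le1/100$, then its output is $(r,\rho)$-spiked.
\end{lemma}

\begin{proof}
Multiply each entry by the absolute value of an independent standard Gaussian, and call the resulting columns $\bm b_j$. Let $\bm H$ be an $n\times n$ matrix with i.i.d.\ entries $(\mathrm{Bernoulli}(q)-q)/\sqrt{nq}$, where $q=\rho/k$. Since $nq\gg\log n$, we have $\|\bm H\|\le3$ with high probability \cite{BvH16}. If this fails, reset $\bm H=\bm0$. With fresh standard Gaussian vectors $\bg_j'$, output
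\[
\by_j=\tfrac13\bm H\bm b_j+\left(\bI-\tfrac19\bm H\bm H^\top\right)^{1/2}\bg_j'.
\]
In the null model the output has law $\QQ$.

In the planted model, the hidden data are $\bm H$ and the block $\mathcal R\times\mathcal C$. We may realize the entries of the $\bm b_j$ as $G_{ij}$ off the block and $|G_{ij}|$ on it, with $G_{ij}$ i.i.d.\ standard Gaussian. On the block write $|G_{ij}|=\sqrt{2/\pi}+G_{ij}+D_{ij}$, where $D_{ij}$ is centered, with variance at most $2$ and finite fourth moment. This gives the decomposition of Definition~\ref{def:spiked}, with
\[
\bm w=\frac{\bm1_{\mathcal C}}{\sqrt{k'}},\qquad
\bu=\frac13\sqrt{\frac{2k'}{\pi}}\,\bm H\bm1_{\mathcal R}=\sqrt{\frac{2kk'}{9\pi n}}\cdot\frac{\bm\omega-\rho\bm1}{\sqrt\rho}.
\]
Here $\bm\omega$ has i.i.d.\ $\mathrm{Binomial}(k,\rho/k)$ entries, so Property 1 holds. Next, $\sum_j\EE\|\bd_j\|_n^2\le2kk'/n\le30r^2$ for large $n$, and $\sum_j\EE\|\bd_j\|_n^4=O(k'k^2/n^2)=o(1)$. Finally, the conditional likelihood ratio is at most $2^{kk'}\le e^n$.
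\end{proof}

\begin{theorem}\label{thm:bpc}
Suppose Conjecture~\ref{conj:bpc} holds. For every $C>0$ and $p\in(0,1]$ there is an $\varepsilon>0$ such that no certifier with running time $O(n^C)$ certifies $2\Ps+\varepsilon$ with probability $p$.
\end{theorem}

\begin{proof}
Suppose that, for some $C$ and $p$, such a certifier exists for every $\varepsilon>0$. Fix an integer $R\ge1$. For an integer $\gamma\ge2R$, consider $\BPC(n,N,k,k')$ with
\begin{equation}\label{eq:window}
Rn/\gamma\le N\le Rn/\gamma+\sqrt n,\qquad k=\lceil\sqrt n/R\rceil,\qquad k'=\lceil\sqrt N/R\rceil.
\end{equation}
Take $R$ disjoint groups of $\lfloor N/R\rfloor$ columns. In the planted model each group contains $(1+o(1))k'/R$ planted columns with high probability. Lemma~\ref{lem:graph} therefore turns each group into $(r,\rho)$-spiked samples with
\[
r^2=\frac{2}{9\pi}R^{-5/2}\gamma^{-1/2}.
\]
Since $r$ is proportional to $\gamma^{-1/4}$, we can choose $\gamma$ so large that $\gamma^{-1/3}/r_0\le r\le r_0$. Choose a rational $\rho\le\rho_0(\gamma)$ and a rational $b\in(2\Ps,2\Ps+\kappa_0\rho)$.

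Apply Theorem~\ref{thm:reduction} to each group, run a certifier for $b$ on the $R$ resulting matrices, and report ``planted'' if every output exceeds $b$. In the planted model this test is correct with high probability. In the null model the matrices are independent and GOE, so it errs with probability at most $(1-p)^R+o(1)$. These estimates hold for every sequence $N$ satisfying \eqref{eq:window}, hence uniformly over such $N$. The test has a finite program and runs in time $O(n^{C+4})$, with a constant depending on $R$.

Now let $R=R(n)$ tend to infinity so slowly that the error tends to zero, the running time is at most $n^{C+5}$, we have $\sqrt n\le N\le n$, and the program has at most $\frac14\log_2n$ bits. Choose $N=N(n)$ in the range \eqref{eq:window} so that its last binary digits encode this program. A single polynomial-time algorithm can then read the program from the size of its input and run it. As $k=o(\sqrt n)$ and $k'=o(\sqrt N)$, this contradicts Conjecture~\ref{conj:bpc}.
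\end{proof}

\begin{remark}
For each fixed $R$, the problem \eqref{eq:window} can be solved in polynomial time by guessing a constant number of planted vertices, as in \cite{AKS98}. This is why $\varepsilon$ depends on $C$ in our proof. The next result starts from a problem believed to be hard at fixed parameters, and has no such dependence.
\end{remark}

\begin{corollary}\label{cor:wishart}
There is an absolute constant $C_0$ with the following property. Let $\gamma$ be an integer, $C_0\gamma^{1/3}\le\beta<\gamma^{1/2}$, and $\rho\le\min\{\rho_0(\gamma),1/2\}$. A certifier with running time $t(n)$ that certifies $2\Ps+\kappa_0\rho/2$ with probability $1$ yields strong detection in $\mathsf{Wishart}(\gamma,\beta,\rho)$ in time $t(n)+O(n^4)$.
\end{corollary}

\begin{proof}
Write the planted samples as $\by_j=\sqrt\beta\,\xi_j\bx+\bg_j$ with $\bm\xi\sim\sN(\bm0,\bI_N)$. Given $(\bx,\bm\xi)$, they satisfy Properties 1 and 2 with $\bm w=\bm\xi/\|\bm\xi\|$, $\bd_j=\bm0$, and $r^2=\beta/(\gamma(1-\rho))$. Taking $C_0=r_0^{-2}$ puts $r$ in the range of Theorem~\ref{thm:reduction}, because the hypothesis forces $\gamma^{1/6}>C_0$. Property 3 holds since the conditional log-likelihood ratio is $r^2n/2+o(n)$ with high probability. Now threshold the output of the certifier.
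\end{proof}

\section{Proof of Reduction from Spiked Samples to SK Certification}\label{sec:reduction}

\subsection{Preliminaries}

\paragraph{Sampling by queries.}
We define $\bW$ one direction at a time. To \emph{query} a unit vector $\be$, orthogonal to all earlier queries $\be'$, with \emph{response} $\bz\in\RR^n$, we set
\begin{equation}\label{eq:query}
\bW\be:=\sum_{\be'}(\be^\top\bW\be')\,\be'+\sqrt{2/n}\,g\,\be+\bPi\bz/\sqrt n.
\end{equation}
Here $g$ is a fresh standard Gaussian and $\bPi$ projects onto the orthogonal complement of all queries so far, including $\be$. To \emph{complete} $\bW$, we let its compression to the complement of all queries be that of an independent $\GOE(n)$ matrix.

\begin{lemma}\label{lem:lazy}
If each response is a standard Gaussian vector independent of its query and of all earlier steps, then the completed matrix has law $\GOE(n)$.
\end{lemma}

\begin{proof}
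Query a true GOE matrix adaptively. By orthogonal invariance and induction, given the history, its compression to the complement of the queries is that of a fresh GOE matrix. So \eqref{eq:query} is the conditional law of the next product. The unused part $(\bI-\bPi)\bz$ of the response is independent auxiliary randomness, on which later queries may depend.
\end{proof}

\paragraph{Chains.}
For a length $L\geq 1$ let $c_l=\sqrt{2/(L+1)}\,\sin(\pi l/(L+1))$, so that $c_0=c_{L+1}=0$ and
\[
\sum_lc_l^2=1,\qquad\sum_lc_lc_{l+1}=\cos\frac{\pi}{L+1},\qquad\sum_{l=0}^L(c_{l+1}-c_l)^2\le\frac{\pi^2}{L^2}.
\]
All our queries are grouped into \emph{chains}. A chain takes a \emph{seed} $\by\in\RR^n$ and a symmetric matrix $\bK$. It draws fresh standard Gaussian vectors $\bg_l'$ and sets
\[
\bz_l=c_l\by+\bg'_l-c_l\sum_kc_k\bg'_k\qquad(1\le l\le L+1).
\]
Then $\sum_lc_l\bz_l=\by$, and the $\bz_l$ are i.i.d.\ standard Gaussian if $\by$ is standard Gaussian. The chain applies Gram--Schmidt to $\bK\bz_1,\dots,\bK\bz_L$ to get $\be_1,\dots,\be_L$, and queries each $\be_l$ with response $\bz_{l+1}$. Its \emph{span} is $E=\mathrm{span}\{\be_l\}$ and its \emph{output} is $\bx=\sqrt n\sum_lc_l\be_l$.

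We always require $\bK$ to vanish on the span $F$ of all vectors $\be_l$ and $\bz_l$ of earlier chains. By \eqref{eq:query}, $F$ contains the earlier queries and their images under $\bW$. So the queries are legal, and the spans $E,E'$ of distinct chains satisfy
\begin{equation}\label{eq:orth}
E\perp E',\qquad E\perp\bW E'.
\end{equation}
If Gram--Schmidt ever degenerates, we stop querying and complete $\bW$. This will have probability $o(1)$.

\begin{lemma}\label{lem:chain}
Suppose $\|\bK\|=O(1)$ and $\tau(\bK^2)=\Omega(1)$, the scalars $g$ in \eqref{eq:query} are $o(\sqrt n)$, and $\la\bz_k,\bK^p\bz_l\ra_n=\tau(\bK^p)1_{k=l}+o(1)$ for $p=1,2$ and all $k,l$. Put $\chi_{\bK}=\tau(\bK)/\sqrt{\tau(\bK^2)}$ and $\bz^+=\sum_{l=1}^Lc_l\bz_{l+1}$, and let $\bPi$ project onto the complement of the queries of earlier chains. Then
\begin{align}
\bK\by&=\sqrt{\tau(\bK^2)}\,\bx+o(1),\label{eq:chain1}\\
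\bW\bx&=\bPi\bz^++\chi_{\bK}\sqrt n\sum_{l=1}^Lc_{l+1}\be_l+o(1),\label{eq:chain2}\\
\la\bx,\bW\bx\ra_n&=2\chi_{\bK}\cos\frac\pi{L+1}+o(1).\label{eq:chain3}
\end{align}
The errors in \eqref{eq:chain1} and \eqref{eq:chain2} lie in $E$ and are measured in $\|\cdot\|_n$.
\end{lemma}

\begin{proof}
The vectors $\bK\bz_l$ are asymptotically orthogonal, so $\bK\bz_l=\sqrt{n\tau(\bK^2)}\,\be_l+o(1)$. This gives \eqref{eq:chain1}, and also $\be_k^\top\bz_l/\sqrt n=\chi_{\bK}1_{k=l}+o(1)$. By \eqref{eq:query} and \eqref{eq:orth},
\[
\sqrt n\,\bW\be_l=\bPi\bz_{l+1}-\sum_{k\le l}(\be_k^\top\bz_{l+1})\be_k+\sqrt2\,g\,\be_l+\sum_{k<l}(\be_l^\top\bz_{k+1})\be_k
=\bPi\bz_{l+1}+\chi_{\bK}\sqrt n\,\be_{l-1}+o(1),
\]
where $\be_0=\bm0$. Summing against $c_l$ gives \eqref{eq:chain2}. Taking the inner product with $\bx$ gives \eqref{eq:chain3}.
\end{proof}

A bounded number of chains realizes the energy formula of incremental message passing \cite{Mon19,EMS21}.

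\begin{lemma}\label{lem:ascent}
Fix a finite grid on a time interval. Let $B^1,\dots,B^n$ be independent Brownian motions. Let $\alpha^i$ be a process that is constant on each grid interval, predictable with respect to $B^i$, and takes values in a fixed compact subset of $(0,\infty)$. Put $\xi_i=\int\alpha^i\,dB^i$ and $\bar\alpha_p(t)=\frac1n\sum_i\EE(\alpha^i_t)^p$. After any bounded number of earlier chains, one further chain per grid interval produces, with high probability, a vector $\bm\xi'$ in the span of the queries with
\[
\|\bm\xi'-\bm\xi\|_n=o(1),\qquad
\la\bm\xi',\bW\bm\xi'\ra_n=2\cos\frac\pi{L+1}\int\bar\alpha_1(t)\sqrt{\bar\alpha_2(t)}\,dt+o(1).
\]
The estimates are uniform over the processes $\alpha^i$, and the hypothesis of Lemma~\ref{lem:lazy} holds.
\end{lemma}

\begin{proof}
On a grid interval of length $\Delta$, let the seed $\by$ be the vector of Brownian increments divided by $\sqrt\Delta$. Let $\bK$ be the compression of $\diag(\alpha^i_t)$ to $F^\perp$. The two matrices are independent of the new $\bz_l$, and they differ by a matrix of bounded rank and norm. So Lemma~\ref{lem:chain} applies with high probability, and $\|\diag(\alpha^i_t)\by-\bK\by\|_n=o(1)$. Also $\tau(\bK^p)=\bar\alpha_p(t)+o(1)$ by the law of large numbers. Let $\bm\xi'$ be the sum over the intervals of $\sqrt{\Delta\tau(\bK^2)}\,\bx$. The claims follow from \eqref{eq:chain1}, \eqref{eq:chain3}, and \eqref{eq:orth}.
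\end{proof}

\subsection{The Value of a Partial Solution}

For $m\in(-1,1)$, let $\EE_m$ refer to the Parisi diffusion started at time $1/2$ from $M_{1/2}=m$. Put $f_t(m)=\EE_mA_t$ and $g_t(m)=\EE_mA_t^2$, with $f_t(\pm1)=g_t(\pm1)=0$. For a probability measure $\mu'$ on $[-1,1]$ and $T\in(1/2,1]$, define
\[
J_T(\mu')=2\int_{1/2}^T\mu'(f_t)\sqrt{\mu'(g_t)}\,dt.
\]
The functions $f_t,g_t$ are nonnegative and lower semicontinuous. By Fatou's lemma, $J_T$ is lower semicontinuous under weak convergence.

We need three lemmas about $J_T$, whose proofs are deferred to Section~\ref{sec:parisi}. The first says that every point of the cube, even one chosen after seeing $\bW$, can be completed to a solution with an additional energy $J_T$. It is a version of the generalized TAP lower bound of \cite{Sub18,CPS21}. Let $\mu_{\mm}$ denote the empirical distribution of the entries of $\mm$.

\begin{lemma}[Completion]\label{lem:complete}
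Fix $T<1$ and $\eta>0$. For large $n$, with probability at least $1-e^{-2n}$, the matrix $\bW\sim\GOE(n)$ satisfies $\|\bW\|\le6$ and
\[
\SK(\bW)\ge\la\mm,\bW\mm\ra_n+J_T(\mu_{\mm})-\eta\qquad\text{for all }\mm\in[-1,1]^n.
\]
\end{lemma}

The second identifies the first variation of $J_1$ at $\mu$, namely
\[
V(m):=\int_{1/2}^1\big(2f_t(m)+\chi(t)g_t(m)\big)\,dt.
\]

\begin{lemma}[First variation]\label{lem:value}
We have $2\int_0^{1/2}\chi(t)\,dt+J_1(\mu)=2\Ps$. The function $V$ is bounded, and on $(-1,1)$ it is smooth and even, with $V''=-2/a-2\chi_0$. The function $a$ is not constant.
\end{lemma}

It follows that $V'''$ is odd and not identically zero. We fix, once and for all, a closed interval $\sI$ with distinct rational endpoints and a number $h>0$ such that
\[
\sI+[0,2h\bar a]\subset(-1,1)\qquad\text{and}\qquad V'''>0\ \text{ on }\ \sI+[0,2h\bar a].
\]
Call a continuous function $\sigma$ \emph{admissible} if it has compact support in $(-1,1)$, satisfies $0\le\sigma\le a$, and satisfies $\sigma\ge a/2$ on $\sI$. The third lemma says that rare one-sided jumps do strictly better than their second-order cost predicts.

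\begin{lemma}[Gain from jumps]\label{lem:jump}
There is an absolute constant $\kappa_0>0$ such that the following holds. Fix an admissible $\sigma$, and let $\rho\to0$ with $0\le s=O(\rho)$. Let $m\sim\mu$, $G\sim\sN(0,1)$, and $\omega$ be independent, with $\omega$ either $\mathrm{Bernoulli}(\rho)$ or $\mathrm{Poisson}(\rho)$. Put
\begin{equation}\label{eq:Z}
Z=\sigma(m)\left(\sqrt s\,G+h\,1_{\sI}(m)(\omega-\rho)\right),
\end{equation}
and let $\mu_\rho$ be the law of $\clip(m+Z)$. Then $\EE(m+Z-\clip(m+Z))^2=O(\rho^3)$, and
\[
J_1(\mu_\rho)\ge J_1(\mu)-\EE\left[\left(a(m)^{-1}+\chi_0\right)Z^2\right]+4\kappa_0\rho-o(\rho).
\]
\end{lemma}

\subsection{The Reduction}

Put $\theta=\gamma^{-2/3}$, so that the hypothesis of Theorem~\ref{thm:reduction} reads $\sqrt\theta\le r_0r$ and $r\le r_0$. Choose an admissible $\sigma$, piecewise linear with rational data, such that $\mu(a-\sigma)\le\theta$. Let $\eta>0$ be a small accuracy parameter, to be chosen last.

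\paragraph{Stage 1: a partial solution.}
Choose a positive predictable step process $\alpha$ on a rational grid in $[0,1/2]$ with $\EE\int_0^{1/2}(\alpha_t-A_t)^2dt\le\eta^2$. By density in $L^2$, we may take $\alpha$ to have finitely many rational values, selected by comparing earlier grid increments of $B$ with rational thresholds. Run the chains of Lemma~\ref{lem:ascent} with this rule in every coordinate and with length $\lceil1/\eta\rceil$. Set $\mm=\clip(\bm\xi)$.

The entries of $\mm$ are i.i.d., and each is within $\eta$ in $L^2$ of a copy of $M_{1/2}$. By \eqref{eq:chi}, $\EE\alpha_t\sqrt{\EE\alpha_t^2}\ge\chi(t)-2\|\alpha_t-A_t\|_{L^2}$. So with high probability
\begin{equation}\label{eq:stage1}
\|\mm-\bm\xi'\|_n\le2\eta,\qquad\la\bm\xi',\bW\bm\xi'\ra_n\ge2\int_0^{1/2}\chi(t)\,dt-O(\eta).
\end{equation}
Let $\bS=\diag(\sigma(m_i))$. For $\eta$ small enough, with high probability $\tau(\bS^p)=\mu(a^p)+O(\theta)$ for $p=1,2,3$. This stage does not use the input.

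\paragraph{Stage 2: inserting the samples.}
In every input vector, replace the coordinates $i$ with $m_i\notin\sI$ by fresh standard Gaussians. We keep the name $\by_j$ for the result. For $j=1,\dots,N$, let $F_j$ be the span of all vectors $\be_l$ and $\bz_l$ used so far, and let $\bP_j$ be the orthogonal projection onto $\bS^{1/2}F_j$. Run a chain of length $L=\lceil\gamma^{1/3}\rceil$ with seed $\by_j$ and matrix
\[
\bK_j=\bS^{1/2}(\bI-\bP_j)\bS^{1/2},
\]
which vanishes on $F_j$. Finally, complete $\bW$ and output it.

\medskip
The algorithm has a finite description and runs in time $O(n^4)$. Under $\QQ$, every seed is a standard Gaussian vector independent of the past. Lemma~\ref{lem:lazy} then proves Part 1 of Theorem~\ref{thm:reduction}.

\subsection{Energy of the Hidden Direction}

From now on the input is $(r,\rho)$-spiked, and we condition on the hidden data. By Property 3, the conclusions of Lemma~\ref{lem:complete} hold for the output $\bW$ with high probability. In particular $\|\bW\|\le6$.

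Given Stage 1, the modified samples have the form $\by_j=w_j\bu'+\bg_j+\bd_j$, where $u'_i=u_i1_{\sI}(m_i)$ and Property 2 still holds. Note that $\|\bu'\|_n\le r+o(1)$. Define
\[
\bv=\sum_jw_j\by_j,\qquad q(\bx,\bx')=\la\bx,(\bW-\bS^+-\chi_0\bI)\bx'\ra_n,
\]
where $\bS^+$ is the pseudoinverse. A generic perturbation of squared length $r^2$ would lower $q$ by an amount of order $r^2$. The following key estimate shows that the spike in $\bv$ costs much less.

\begin{lemma}\label{lem:energy}
If $r_0$ is small enough, then with high probability $\|\bP_1\bS^{1/2}\bu'\|_n=o(1)$ and
\[
q(\bS\bv,\bS\bv)\ge-C\,(r\sqrt\theta+r^3),
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
All statements below hold with high probability. The constants in bounds involving $\theta$ and $r$ are absolute. Write $\bz_{j,l}$, $E_j$, $\bx_j$, $\bz_j^+$, $\bPi_j$ for the objects of the $j$th chain of Stage 2. Call a quantity \emph{predictable} if it is determined before that chain begins.

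\medskip\noindent\emph{Step 1: concentration.}
We have $\bm0\preceq\bK_j\preceq\bS$, and $\bS-\bK_j$ has rank at most $\dim F_j=O(LN)=O(\theta n)$. Hence
\begin{equation}\label{eq:traces}
\tau(\bK_j^p)=\mu(a^p)+O(\theta)\qquad(p=1,2,3).
\end{equation}
Write $\bz_{j,l}=\bg_{j,l}+c_l(w_j\bu'+\bd_j)$, where the $\bg_{j,l}$ are i.i.d.\ standard Gaussian vectors, independent of the past. By Properties 1 and 2 and the Markov and Chebyshev inequalities,
\begin{equation}\label{eq:pert}
\max_j\|w_j\bu'+\bd_j\|_n=o(1),\qquad\sum_j\|w_j\bu'+\bd_j\|_n^2=O(r^2).
\end{equation}
Let $\bU_j$ be predictable matrices of bounded norm. Concentration of Gaussian quadratic forms and a union bound give
\begin{equation}\label{eq:gram}
\la\bg_{j,k},\bU_j\bg_{j,l}\ra_n=\tau(\bU_j)1_{k=l}+o(1)\qquad\text{uniformly in }j,k,l.
\end{equation}
By \eqref{eq:pert}, the same holds for the $\bz_{j,l}$. So Lemma~\ref{lem:chain} applies to all chains, with uniform errors.

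Suppose also that each $\bU_j$ has rank $O(\theta n)$, and let $\tilde\bg_j=\sum_lb_l\bg_{j,l}$ for a fixed unit vector $(b_l)$. We claim that
\begin{equation}\label{eq:mart}
\Big\|\sum_jw_j\bU_j\tilde\bg_j\Big\|_n=O(\sqrt\theta),\qquad\Big\|\sum_jw_j\bU_j\bd_j\Big\|_n=o(1).
\end{equation}
Both sums are martingales. The second has expected squared norm $O(\max_j\EE\|\bd_j\|_n^2)=o(1)$. If $\bm s_j$ are the partial sums of the first, then its squared norm is
\[
\sum_jw_j^2\|\bU_j\tilde\bg_j\|_n^2+2\sum_jw_j\la\bm s_{j-1},\bU_j\tilde\bg_j\ra_n.
\]
The first term is $O(\theta)$ by \eqref{eq:gram}. The second is centered with variance $O(1/n)$. This proves \eqref{eq:mart}.

\medskip\noindent\emph{Step 2: an approximate null vector of $q$.}
Let $\bx=\sum_jw_j\bx_j$. The ranges of the $\bP_j$ increase and lie in the range of $\bS$. Therefore $\bK_j\bS^+\bK_k=\bK_j$ for $k\le j$. For $k<j$ we also have $\bK_j\bz_{k,l}=\bm0$. So the spaces $E_j$ are mutually orthogonal for $\bS^+$, as they are for $\bI$ and $\bW$ by \eqref{eq:orth}. Taking $k=j$ and using \eqref{eq:traces} and \eqref{eq:gram},
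\begin{equation}\label{eq:equiv}
\la\bx',\bS^+\bx'\ra_n=\left(\frac{\tau(\bK_j)}{\tau(\bK_j^2)}+o(1)\right)\|\bx'\|_n^2=(\chi_0+O(\theta))\|\bx'\|_n^2\qquad\text{for }\bx'\in E_j.
\end{equation}
We have $\|\bx_j\|_n=1$, and $\la\bx_j,\bW\bx_j\ra_n=2\chi_0+O(\theta)$ by \eqref{eq:chain3} and $L^{-2}\le\theta$. Thus
\begin{equation}\label{eq:qx}
q(\bx,\bx)=\sum_jw_j^2\,q(\bx_j,\bx_j)=O(\theta).
\end{equation}

By \eqref{eq:chain2}, the vector $\bW\bx_j-\bPi_j\bz_j^+-\chi_0\bx_j$ lies in $E_j$ and has norm $O(\sqrt\theta)$. These vectors are orthogonal, so their combination with weights $w_j$ also has norm $O(\sqrt\theta)$. Next,
\[
\sum_jw_j\bPi_j\bz_j^+-\bv=\sum_jw_j(\bz_j^+-\by_j)-\sum_jw_j(\bI-\bPi_j)\bz_j^+.
\]
Split each $\bz_{j,l}$ into its three parts. In the first sum, the Gaussian part has independent entries of variance $\sum_l(c_{l+1}-c_l)^2=O(\theta)$. In the second, it has norm $O(\sqrt\theta)$ by \eqref{eq:mart}. The $\bd_j$ contribute $o(1)$ to both sums, and the spike contributes $O(\sum_jw_j^2\|\bu'\|_n)=O(r)$. Since $\sqrt\theta\le r$, we conclude that
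\begin{equation}\label{eq:resid}
\|\bW\bx-\chi_0\bx-\bv\|_n=O(r).
\end{equation}

\medskip\noindent\emph{Step 3: the projections remove little of the spike.}
Let $\pi_j=\|\bP_j\bS^{1/2}\bu'\|_n^2$. We claim that
\begin{equation}\label{eq:overlap}
\pi_1=o(1),\qquad\max_j\pi_j=O(r^2\theta+r^4).
\end{equation}
We have $\pi_1=\la\bu,\bU\bu\ra_n$ for a positive semidefinite $\bU$ that is determined by Stage 1 and has trace bounded independently of $n$. The law of Stage 1 is invariant under permuting coordinates. So $\EE\bU$ has a bounded eigenvalue on $\bm1$ and acts as a scalar of order $1/n$ on $\bm1^\perp$. Since $\la\bu,\bm1\ra_n=o(1)$, we get $\EE\pi_1=o(1)$.

The range of $\bP_{j+1}-\bP_j$ is spanned by the $2L+1$ vectors $(\bI-\bP_j)\bS^{1/2}\bm p$, where $\bm p$ is one of the $\bz_{j,l}$ with $l\le L+1$ or one of the $\bK_j\bz_{j,l}$ with $l\le L$. Their Gram matrix has entries $\la\bm p,\bK_j\bm p'\ra_n$. Up to $o(1)$, it is block diagonal, with one block $\tau(\bK_j)$ and $L$ blocks
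\[
\begin{pmatrix}\tau(\bK_j)&\tau(\bK_j^2)\\\tau(\bK_j^2)&\tau(\bK_j^3)\end{pmatrix}.
\]
Since $a$ is positive and not constant, $\mu(a)\mu(a^3)>\mu(a^2)^2$. By \eqref{eq:traces}, for $r_0$ small the least eigenvalue of the Gram matrix is at least a positive absolute constant. Hence
\[
\pi_{j+1}-\pi_j\le C\sum_{p=1}^2\sum_{l=1}^{L+1}\la\bK_j^p\bu',\bz_{j,l}\ra_n^2.
\]
The vectors $\bK_j^p\bu'$ are predictable and have norm $O(r)$. So $\la\bK_j^p\bu',\bg_{j,l}\ra_n^2\le O(r^2/n)\,G_{j,l,p}^2$, where for fixed $(l,p)$ the $G_{j,l,p}$ are i.i.d.\ standard Gaussians. Summed over $j,l,p$, the Gaussian parts contribute $O(r^2\theta)$. The remaining parts contribute $O(r^4)$, by \eqref{eq:pert} and $\sum_lc_l^2=1$. This proves \eqref{eq:overlap}.

\medskip\noindent\emph{Step 4: comparing $\bS\bv$ with $\bx$.}
The difference $\bm\delta=\bS\bv-\bx$ lies in the range of $\bS$, and
\[
\bm\delta=\sum_jw_j(\bK_j\by_j-\bx_j)+\bS^{1/2}\sum_jw_j\bP_j\bS^{1/2}\by_j.
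\]
We measure it in the norm $\|\bm\delta\|_+=\la\bm\delta,\bS^+\bm\delta\ra_n^{1/2}\ge\|\bm\delta\|_n/\sqrt{\bar a}$. The first sum has norm $O(\theta)$, by \eqref{eq:chain1}, \eqref{eq:equiv}, and orthogonality. The second has norm at most $O(\sqrt\theta)+\max_j\sqrt{\pi_j}$, by \eqref{eq:mart}. So $\|\bm\delta\|_+=O(\sqrt\theta+r^2)$.

Finally, $\la\bm\delta,\bv-\bS^+\bx\ra_n=\|\bm\delta\|_+^2$. By \eqref{eq:resid},
\[
q(\bm\delta,\bx)=\la\bm\delta,\bW\bx-\chi_0\bx-\bv\ra_n+\|\bm\delta\|_+^2\ge-O(r\sqrt\theta+r^3).
\]
Also $q(\bm\delta,\bm\delta)\ge-O(\theta+r^4)$, because $\|\bW\|\le6$. Expanding $q(\bx+\bm\delta,\bx+\bm\delta)$ and using \eqref{eq:qx} completes the proof.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction} (Part 2)]
Let $s=h^2\rho/r^2$, and define
\[
\bZ=\sqrt s\,\bS\bv,\qquad\mm'=\clip(\mm+\bZ).
\]
We will apply Lemma~\ref{lem:complete} at the point $\mm'$. Write $o_\eta(1)$ for a quantity that, with high probability, is bounded in absolute value by a number tending to $0$ with $\eta$, when $\gamma,r,\rho,T$ are fixed.

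We have $\bv=\bu'+\bg+o(1)$ in $\|\cdot\|_n$, where $\bg=\sum_jw_j\bg_j$ is standard Gaussian and independent of Stage 1. So the empirical distribution of the pairs $(m_i,Z_i)$ converges, with second moments, to the law of $(m,Z)$ given by \eqref{eq:Z}, with $m$ distributed as $m_1$. As $\eta\to0$, the law of $m_1$ tends to $\mu$, which gives no mass to the endpoints of $\sI$. In the notation of Lemma~\ref{lem:jump}, we deduce
\begin{align}
J_T(\mu_{\mm'})&\ge J_T(\mu_\rho)-o_\eta(1),\label{eq:f1}\\
\|\mm'-\mm-\bZ\|_n&\le O(\rho^{3/2})+o_\eta(1),\label{eq:f2}\\
\la\bZ,(\bS^++\chi_0\bI)\bZ\ra_n&\ge\EE\left[(a(m)^{-1}+\chi_0)Z^2\right]-o_\eta(1).\label{eq:f3}
\end{align}
Here \eqref{eq:f1} uses lower semicontinuity, \eqref{eq:f3} uses $\sigma\le a$, and the constant in \eqref{eq:f2} may depend on $\gamma$.

The vector $\bW\bm\xi'$ is determined by Stage 1, lies in $F_1$, and has bounded norm. So $\la\bW\bm\xi',\bS\bg\ra_n=o(1)$ by independence, and $\la\bW\bm\xi',\bS\bu'\ra_n=o(1)$ by the first claim of Lemma~\ref{lem:energy}. Thus $\la\bm\xi',\bW\bZ\ra_n=o(1)$. With \eqref{eq:stage1}, \eqref{eq:f2}, and $\|\bW\|\le6$, this gives
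\[
\la\mm',\bW\mm'\ra_n\ge2\int_0^{1/2}\chi(t)\,dt+\la\bZ,\bW\bZ\ra_n-O(\rho^{3/2})-o_\eta(1).
\]
By Lemma~\ref{lem:energy},
\[
q(\bZ,\bZ)\ge-Ch^2\rho\left(\sqrt\theta/r+r\right)\ge-2Ch^2r_0\rho\ge-\kappa_0\rho,
\]
once the absolute constant $r_0$ is small enough. Combining this with \eqref{eq:f3}, \eqref{eq:f1}, and Lemma~\ref{lem:complete},
\[
\SK(\bW)\ge2\int_0^{1/2}\chi(t)\,dt+\EE\left[(a(m)^{-1}+\chi_0)Z^2\right]+J_T(\mu_\rho)-\kappa_0\rho-O(\rho^{3/2})-o_\eta(1).
\]
The expectation cancels against the one in Lemma~\ref{lem:jump}. By Lemma~\ref{lem:value}, we obtain
\[
\SK(\bW)\ge2\Ps+3\kappa_0\rho-o(\rho)-\big(J_1(\mu_\rho)-J_T(\mu_\rho)\big)-o_\eta(1).
\]
For fixed $\gamma$, the ratio $s/\rho$ is bounded over the allowed range of $r$, so the term $o(\rho)$ is uniform in $r$. Choose $\rho_0(\gamma)$ so that this term is at most $\kappa_0\rho$. Then choose $T<1$, and finally $\eta$, so that the last two terms total at most $\kappa_0\rho$ for both possible laws of $\omega$. This gives $\SK(\bW)\ge2\Ps+\kappa_0\rho$.
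\end{proof}

\section{Proofs for the Parisi Diffusion}\label{sec:parisi}

\subsection{The First Variation}

\begin{proof}[Proof of Lemma~\ref{lem:value}]
Let $\Lambda(t,m)=\sup_x(mx-\Phi(t,x))$. By Proposition~\ref{prop:parisi}, $\Lambda(t,\cdot)\to0$ uniformly on $[-1,1]$ as $t\to1$. Along the diffusion, $\Lambda(t,M_t)=M_tX_t-\Phi(t,X_t)$, which by It\^o's formula has drift $\frac12\zeta(t)M_t^2+A_t$. By \eqref{eq:chi}, the process $\chi(t)M_t^2$ has drift $-\zeta(t)M_t^2+\chi(t)A_t^2$. Therefore
\begin{equation}\label{eq:ito}
2\Lambda(t,M_t)+\chi(t)M_t^2-\int^t\big(2A_{t'}+\chi(t')A_{t'}^2\big)\,dt'
\end{equation}
is a martingale for $t<1$, from any starting point.

Since $|M_t|\le1$ and $\EE M_t^2=t$, we have $M_t^2\to1$ almost surely. The same is true under each $\EE_m$, because the law of $X_{3/4}$ is equivalent to Lebesgue measure from any earlier starting point. Taking expectations in \eqref{eq:ito} from time $1/2$ gives
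\[
V(m)=\chi(1^-)-2\Lambda(1/2,m)-\chi_0m^2\qquad(|m|<1).
\]
So $V$ is bounded, smooth, and even. Legendre duality gives $\partial_m^2\Lambda(1/2,m)=1/a(m)$, and the formula for $V''$ follows. The derivative $\partial_m\Lambda(1/2,\cdot)$ maps $(-1,1)$ onto $\RR$, so $a$ is not constant.

Taking expectations in \eqref{eq:ito} from time $0$ instead gives $3\int_0^1\chi=\chi(1^-)+2\Phi(0,0)$. Integration by parts gives $\int_0^1t\zeta(t)\,dt=\int_0^1\chi-\chi(1^-)$. Hence $\Ps=\int_0^1\chi$. It remains to note that $J_1(\mu)=2\int_{1/2}^1\chi$ by \eqref{eq:chi}.
\end{proof}

\subsection{The Gain from Jumps}

\begin{proof}[Proof of Lemma~\ref{lem:jump}]
Asymptotic notation in this proof refers to $\rho\to0$. Let $Q\subset(-1,1)$ be a compact interval whose interior contains $\sI+[0,2h\bar a]$ and the support of $\sigma$. If $Z\ne0$ and $m+Z\notin Q$, then either $\omega\ge3$ or $\sqrt s\,|G|$ exceeds a positive constant. So
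\begin{equation}\label{eq:escape}
\EE\left[(1+Z^2)\,1\{Z\ne0,\ m+Z\notin Q\}\right]=O(\rho^3),
\end{equation}
which proves the first claim. Let $\nu=\mu_\rho-\mu$. Since $\EE[Z\mid m]=0$ and $\EE Z^2=O(\rho)$, Taylor's theorem gives, for bounded $F$ that is $C^2$ on $Q$,
\begin{equation}\label{eq:nu}
|\nu(F)|\le O(\rho)\|F\|_{C^2(Q)}+O(\rho^3)\|F\|_\infty.
\end{equation}

\medskip\noindent\emph{Step 1: linearization.}
We show that $J_1(\mu_\rho)=J_1(\mu)+\nu(V)+o(\rho)$. Let $d_t=\sqrt{1+\nu(g_t)}-1$. Since $\mu(f_t)=\chi(t)$ and $\mu(g_t)=1$, we have exactly
\[
J_1(\mu_\rho)-J_1(\mu)-\nu(V)=\int_{1/2}^1\left(2\nu(f_t)d_t-\chi(t)d_t^2\right)dt.
\]
The integrand is at most $\nu(f_t)^2+2\min\{\nu(g_t)^2,|\nu(g_t)|\}$ in absolute value. Fix $T\in(3/4,1)$. For $t\le T$, the functions $f_t$ and $g_t$ are uniformly bounded on $[-1,1]$ and in $C^2(Q)$, as one sees by differentiating the flow of the diffusion. By \eqref{eq:nu}, the integral over $[1/2,T]$ is $O(\rho^2)$, with a constant depending on $T$.

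For the integral over $[T,1]$ we use smoothing. If $F(m)=\EE_m\varphi(X_{3/4})$ with $|\varphi|\le1$ measurable, then
\begin{equation}\label{eq:bel}
\|F\|_{C^2(Q)}\le C_Q\sup_{m\in Q}\left(\EE_m\varphi(X_{3/4})^2\right)^{1/2}.
\end{equation}
Indeed, the drift has bounded derivatives on $[1/2,3/4]$, so the Bismut--Elworthy--Li formulas \cite{EL94} express the first two derivatives of $F$ as expectations of $\varphi(X_{3/4})$ against weights bounded in $L^2$.

For a unit vector $\psi\in L^2[T,1]$, take $\varphi(x)=\EE[\int_T^1\psi(t)A_t\,dt\mid X_{3/4}=x]$. We have $|\varphi|\le1$, because $\int A_t^2\,dt$ is the quadratic variation of a martingale in $[-1,1]$. So \eqref{eq:nu} and \eqref{eq:bel} give $\int_T^1\psi(t)\nu(f_t)\,dt=O(\rho)$ uniformly in $\psi$. That is, $\int_T^1\nu(f_t)^2dt=O(\rho^2)$.

Next take $\varphi(x)=\EE[\int_T^1\operatorname{sign}(\nu(g_t))A_t^2\,dt\mid X_{3/4}=x]$. Then $|\varphi(x)|\le\EE[1-M_T^2\mid X_{3/4}=x]\le1$. Hence, with constants independent of $T$,
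\[
\int_T^1|\nu(g_t)|\,dt\le O(\rho)\sup_{m\in Q}\left(\EE_m[1-M_T^2]\right)^{1/2}+O(\rho^3).
\]
The continuous functions $m\mapsto\EE_m[1-M_T^2]$ decrease to $0$ as $T\to1$. By Dini's theorem they do so uniformly on $Q$. Letting $\rho\to0$ and then $T\to1$ proves the linearization.

\medskip\noindent\emph{Step 2: the third-order term.}
Let $\mathrm{rem}(m,z)=V(m+z)-V(m)-V'(m)z-\frac12V''(m)z^2$. This is $O(|z|^3)$ when $m$ and $m+z$ lie in $Q$. By \eqref{eq:escape} and Lemma~\ref{lem:value},
\[
\nu(V)=-\EE\left[(a(m)^{-1}+\chi_0)Z^2\right]+\EE\left[\mathrm{rem}(m,Z)\,1\{m+Z\in Q\}\right]+O(\rho^3).
\]
In the second expectation, the event that $\omega=0$ or $m\notin\sI$ contributes $O(\rho^{3/2})$. The event $\omega\ge2$ contributes $O(\rho^2)$. The remaining event, that $\omega=1$ and $m\in\sI$, contributes
\[
\rho\int_{\sI}\mathrm{rem}(m,h\sigma(m))\,d\mu(m)+o(\rho).
\]
Since $a/2\le\sigma\le\bar a$ on $\sI$, the integral is at least
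\[
4\kappa_0:=\frac{\mu(\sI)}6\left(\frac h2\min_{\sI}a\right)^3\min_{\sI+[0,2h\bar a]}V'''>0.
\]
This constant does not depend on $\sigma$ or $s$.
\end{proof}

\subsection{Uniform Completion}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
Let $\varepsilon>0$ be small and let $R$ be a large integer. Partition $[-1,1]^n$ into at most $\lceil2/\varepsilon\rceil^n$ boxes of side at most $\varepsilon$. In each box choose a point $\mm^\circ$ at which $J_T(\mu_{\mm^\circ})$ is within $\varepsilon$ of its supremum over the box. For one such point, define
\[
\Psi(\bW)=\max\frac1R\sum_{b=1}^R\la\bx^b,\bW\bx^b\ra_n,
\]
where the maximum is over tuples with $\mm^\circ+\bx^b\in[-1,1]^n$ for all $b$ and $|\la\bx^b,\bx^{b'}\ra_n|\le1/R$ for $b\ne b'$.

We first bound the median of $\Psi$. For each $b$ and $i$, run an independent Parisi diffusion from $M_{1/2}=m^\circ_i$, and put $x_i^b=M_T-m_i^\circ$. If $m_i^\circ=\pm1$, take $M$ constant and $A=0$. The $x_i^b$ are independent, centered, and bounded, so this tuple is feasible with high probability.

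Generate $\bW$ by applying Lemma~\ref{lem:ascent} once for each $b$ and then completing the matrix. Here we take $\alpha$ to be the value of $A$ at the last grid point, plus a small positive constant. On $[1/2,T]$ the process $A$ is bounded, with bounded drift and diffusion coefficients. So $\sup_t\EE(\alpha_t-A_t)^2$ can be made arbitrarily small, uniformly in the starting point. With long enough chains, Lemma~\ref{lem:ascent} and $\|\bW\|\le6$ then give $\la\bx^b,\bW\bx^b\ra_n\ge J_T(\mu_{\mm^\circ})-\varepsilon$ for all $b$, with high probability. Thus the median of $\Psi$ is at least $J_T(\mu_{\mm^\circ})-\varepsilon$ for large $n$, uniformly in $\mm^\circ$.

Every feasible tuple satisfies
\[
\Big\|\frac1{nR}\sum_b\bx^b(\bx^b)^\top\Big\|_F^2\le\frac{17}R,\qquad\Big\|\frac1R\sum_b\bx^b\Big\|_n^2\le\frac5R.
\]
By the first bound and \eqref{eq:conc}, we have $\Psi(\bW)\ge J_T(\mu_{\mm^\circ})-2\varepsilon$ except with probability $\exp(-nR\varepsilon^2/68)$. For $R$ large, this holds for all boxes simultaneously with probability at least $1-e^{-3n}$. We may also assume $\|\bW\|\le6$ and $\frac1n\sum_i|W_{ii}|\le\varepsilon$, since these fail with probabilities at most $2e^{-4n}$ and $e^{-\Omega(n^2)}$.

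Now let $\mm$ be any point of the cube, let $\mm^\circ$ be the chosen point of its box, and take a tuple attaining $\Psi$. Then
\begin{align*}
\frac1R\sum_b\la\mm^\circ+\bx^b,\bW(\mm^\circ+\bx^b)\ra_n
&\ge\la\mm^\circ,\bW\mm^\circ\ra_n-12\sqrt{5/R}+\Psi(\bW)\\
&\ge\la\mm,\bW\mm\ra_n+J_T(\mu_{\mm})-15\varepsilon-12\sqrt{5/R}.
\end{align*}
So some point of the cube has at least this value. Round its coordinates independently to signs with the same means. This changes the expected value by at most $\frac1n\sum_i|W_{ii}|\le\varepsilon$. Taking $\varepsilon$ small and then $R$ large completes the proof.
\end{proof}

\begin{thebibliography}{BBKMW21}

\bibitem[AC17]{AC17}
A.~Auffinger and W.-K.~Chen.
Parisi formula for the ground state energy in the mixed $p$-spin model.
\emph{Annals of Probability}, 45, 2017.

\bibitem[AKS98]{AKS98}
N.~Alon, M.~Krivelevich, and B.~Sudakov.
Finding a large hidden clique in a random graph.
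\emph{Random Structures \& Algorithms}, 13, 1998.

\bibitem[BB20]{BB20}
M.~Brennan and G.~Bresler.
Reducibility and statistical-computational gaps from secret leakage.
In \emph{COLT}, 2020. arXiv:2005.08099.

\bibitem[BBKMW21]{BBKMW21}
A.~S.~Bandeira, J.~Banks, D.~Kunisky, C.~Moore, and A.~S.~Wein.
Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs.
In \emph{COLT}, 2021. arXiv:2008.12237.

\bibitem[BHJK25]{BHJK25}
R.-D.~Buhai, J.-T.~Hsieh, A.~Jain, and P.~K.~Kothari.
The quasi-polynomial low-degree conjecture is false.
In \emph{FOCS}, 2025.

\bibitem[BKW20]{BKW20}
A.~S.~Bandeira, D.~Kunisky, and A.~S.~Wein.
Computational hardness of certifying bounds on constrained PCA problems.
In \emph{ITCS}, 2020. arXiv:1902.07324.

\bibitem[Bol14]{Bol14}
E.~Bolthausen.
An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model.
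\emph{Communications in Mathematical Physics}, 325, 2014.

\bibitem[BR13]{BR13}
Q.~Berthet and P.~Rigollet.
Complexity theoretic lower bounds for sparse principal component detection.
In \emph{COLT}, 2013.

\bibitem[BvH16]{BvH16}
A.~S.~Bandeira and R.~van Handel.
Sharp nonasymptotic bounds on the norm of random matrices with independent entries.
\emph{Annals of Probability}, 44, 2016.

\bibitem[Che26]{Che26}
H.-B.~Chen.
FRSB in the SK spin glass: convergence to full-interval support at zero temperature.
arXiv:2607.18032, 2026.

\bibitem[CPS21]{CPS21}
W.-K.~Chen, D.~Panchenko, and E.~Subag.
The generalized TAP free energy II.
\emph{Communications in Mathematical Physics}, 381, 2021.

\bibitem[EL94]{EL94}
K.~D.~Elworthy and X.-M.~Li.
Formulae for the derivatives of heat semigroups.
\emph{Journal of Functional Analysis}, 125, 1994.

\bibitem[EMS21]{EMS21}
A.~El Alaoui, A.~Montanari, and M.~Sellke.
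Optimization of mean-field spin glasses.
\emph{Annals of Probability}, 49, 2021.

\bibitem[GJJPR20]{GJJPR20}
M.~Ghosh, F.~G.~Jeronimo, C.~Jones, A.~Potechin, and G.~Rajendran.
Sum-of-squares lower bounds for Sherrington--Kirkpatrick via planted affine planes.
In \emph{FOCS}, 2020.

\bibitem[HCKO26]{HCKO26}
D.~Herman, S.~Chakrabarti, J.~L.~Kim, and G.~Ozgul.
A fully polynomial approximation algorithm for the Sherrington--Kirkpatrick model.
arXiv:2611.05446, 2026.

\bibitem[KB21]{KB21}
D.~Kunisky and A.~S.~Bandeira.
A tight degree 4 sum-of-squares lower bound for the Sherrington--Kirkpatrick Hamiltonian.
\emph{Mathematical Programming}, 190, 2021.

\bibitem[Lop26]{Lop26}
P.~Lopatto.
Full replica symmetry breaking in the Sherrington--Kirkpatrick model.
arXiv:2607.11756, 2026.

\bibitem[Mao26]{Mao26}
S.~Mao.
The polynomial-time low-degree conjecture is false.
arXiv:2607.20318, 2026.

\bibitem[Mon19]{Mon19}
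A.~Montanari.
Optimization of the Sherrington--Kirkpatrick Hamiltonian.
In \emph{FOCS}, 2019.

\bibitem[MRX20]{MRX20}
S.~Mohanty, P.~Raghavendra, and J.~Xu.
Lifting sum-of-squares lower bounds: degree-2 to degree-4.
In \emph{STOC}, 2020.

\bibitem[Ope26]{Ope26}
OpenAI.
Full support of the zero-temperature Sherrington--Kirkpatrick order parameter.
Preprint, github.com/openai/math, 2026.

\bibitem[Ree25]{Ree25}
G.~Reeves.
Dimension-free bounds for generalized first-order methods via Gaussian coupling.
arXiv:2508.10782, 2025.

\bibitem[Sub18]{Sub18}
E.~Subag.
Free energy landscapes in spherical spin glasses.
arXiv:1804.10576, 2018.

\bibitem[Sub21]{Sub21}
E.~Subag.
Following the ground states of full-RSB spherical spin glasses.
\emph{Communications on Pure and Applied Mathematics}, 74, 2021.

\end{thebibliography}

\end{document}
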